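\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\C}{\mathsf{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\lp}{\left(}
\newcommand{\rp}{\right)}
\newcommand{\half}{\tfrac{1}{2}}

\title{Dirty Multiple Access Channel with Transmitter Cooperation: Two-User Capacity to Within One Bit, and $K$ Users under Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Gaussian multiple access channel in which every transmitter knows one of several independent Gaussian interferences non-causally, and the transmitters confer over finite-capacity links. For two users we determine the capacity region to within $1$ bit per user, and the sum capacity to within $1$ bit, for all channel parameters. The previous gaps were $3$ and $1.5$ bits. Our bounds, like the previous ones, do not involve the link from the stronger to the weaker transmitter, and we show that no bounds with this property can have a smaller gap for either user. For $K$ users with arbitrary powers and an arbitrary directed network of links, we determine the capacity region to within $2\log_2K+0.3$ bits in total, provided that every interference is at least as strong as the strongest transmitter. If the interferences have a common variance of any size, we determine the sum capacity to within $2.5\log_2K+1$ bits. When one user is a sufficiently pronounced bottleneck, the bounds meet as its interference grows. The scheme passes cosets of nested lattices along disjoint branchings of the network.
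\end{abstract}

\section{Introduction}
A transmitter that knows an additive Gaussian interference in advance can communicate as if the interference were absent \cite{Costa,GP}. This is no longer true when the knowledge is divided among several transmitters. In a multiple access channel (MAC) with strong interferences, each known to a different transmitter, the weakest transmitter limits the sum rate of all users \cite{PZEK}. Links between the transmitters can relieve this bottleneck. The question is how much they help, and what should be sent over them.

We consider the model posed by Wang \cite{Wang}:
\begin{align*}
y=\sum_{i=1}^K x_i+\sum_{i=1}^K s_i+z,\qquad K\ge2 .
\end{align*}
The noise $z\sim\mathcal N(0,1)$ and the interferences $s_i\sim\mathcal N(0,Q_i)$, $Q_i>0$, are white and mutually independent. Transmitter $i$ (Tx$i$) has an independent message $w_i$ of rate $R_i$, knows the whole sequence $s_i$, and has average power $P_i$. Since the noise is normalized, $P_i$ and $Q_i$ are the signal-to-noise and interference-to-noise ratios. We order the users so that $P_1\ge\dots\ge P_K>0$.

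Before sending a block of length $N$, the transmitters confer in finitely many rounds, as in \cite{Willems}. Each conference symbol is a function of the sender's message, its interference, and the symbols it has received so far. The alphabet sizes used on the link from Tx$i$ to Tx$j$ have product at most $2^{N\C_{ij}}$. The capacity region is the closure of the set of rates attainable with vanishing average error probability, and we call its points achievable.

Without cooperation, Philosof \emph{et al.} \cite{PZEK} showed that lattice strategies are nearly optimal at infinite interference, and exactly optimal for two users with sufficiently unequal powers. Zhu and Gastpar \cite{ZG} gave further achievable rates. Wang \cite{WangK} found the $K$-user region without cooperation to within $O(K\log K)$ bits per user for all parameters. Conferencing has been studied with an interference known to both transmitters \cite{BLW}, and with states known to the receiver \cite{PSS}. Somekh-Baruch \emph{et al.} \cite{SSV} solved the case of one informed transmitter and a common message, and Emadi \emph{et al.} \cite{Emadi} gave inner bounds for cooperation through generalized feedback. For the present model with finite-capacity links, the best result we know is that of \cite{Wang}. It treats $K=2$ and states a gap of $3$ bits for $R_1$ and $1.5$ bits for $R_2$. We know of no constant-gap result with such links for $K\ge3$.

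\subsection*{Main Contribution}
For two users and all parameters, we reduce the gap from $(3,1.5)$ to $(1,1)$ bits, and the gap in sum capacity from $3$ bits to $1$ bit (Theorem~\ref{thm_two}). As in \cite{Wang}, the bounds do not depend on $\C_{12}$. We prove that for such bounds one bit is optimal for each user. The proof needs a new outer bound as well as a new scheme, because one of the outer bounds in \cite{Wang} fails by a small constant when the conference is interactive (Remark~\ref{rem_counter}).

For $K$ users on an arbitrary directed network, a minimum-cut formula gives the whole capacity region to within $2\log K+0.3$ bits of total rate when $Q_2,\dots,Q_K\ge P_1$. When $Q_2=\dots=Q_K$, whatever their value, we obtain the sum capacity to within $2.5\log K+1$ bits (Theorem~\ref{thm_K}). We also give a condition under which the bounds meet in the limit of strong interference (Theorem~\ref{thm_exact}). For two users it suffices that $P_1\ge2^{2\C_{21}}(1+P_2)^2/P_2$, and then the capacity region tends to $R_1+R_2\le\frac12\log(1+P_2)+\C_{21}$ as $Q_2\to\infty$.

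We keep two of the three layers of \cite{Wang}: the lattice layer $\fL$, which goes back to \cite{PZEK}, and the dirty-paper layer $\fR$ above it. The separate cooperation layer is removed. Instead, a weak transmitter quantizes its precoded signal with a fine lattice, transmits the quantization error over the channel, and passes the coset of the quantization point to its neighbors. The channel adds the two parts back together. For $K$ users the coset is split into digits, and Edmonds' theorem on disjoint branchings \cite{Edmonds} routes each digit to a transmitter with enough power to absorb it. The converse starts from the argument of \cite{PZEK,Wang}. Its new step bounds the rate that is lost when the inputs are made correlated with an interference.

\subsection*{Notations}
Logarithms are to base $2$. We write $\cC(x)=\frac12\log(1+x)$, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. Boldface letters are blocks of symbols. The lattice dimension is $n$, and a codeword consists of many blocks of length $n$. A lattice $\Lambda$ has Voronoi region $\cV$, and $\mb x\bmod\Lambda$ is the representative of $\mb x$ in $\cV$. The second moment $\sigma^2(\Lambda)$ is the power per dimension of a uniform point of $\cV$. A two-user outer bound is \emph{within $(g_1,g_2)$ bits} of the capacity region if $((R_1-g_1)^+,(R_2-g_2)^+)$ is achievable for every nonnegative $(R_1,R_2)$ that satisfies it.

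\section{Two Users}\label{sec_two}
We begin with two users, where a single coset crosses a single link and all channel parameters can be treated.

\subsection{Main Result}

\begin{lemma}[Outer Bounds for Two Users]\label{lem_out2}
Whatever the order of $P_1$ and $P_2$, every achievable $(R_1,R_2)$ satisfies
\begin{align}
R_1+R_2&\le\cC\big((\sqrt{P_1}+\sqrt{P_2})^2\big),\label{o1}\\
R_1+R_2&\le\cC(P_2)+\C_{21}+\cC\lp\frac{1+P_1+P_2}{Q_2}\rp+\log\frac98,\label{o2}\\
R_1+R_2&\le\cC(P_2)+\C_{21}+\log\big(1+\sqrt{P_1/Q_2}\big),\label{o3}\\
R_2&\le\cC(P_2)+\C_{21}.\label{o4}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_out2}.
\end{IEEEproof}

\begin{lemma}[Achievable Rates for Two Users]\label{lem_in2}
Let
\begin{align*}
b=\min\Big\{2^{2\C_{21}},\frac{1+P_1}{1+P_2}\Big\},\quad
\theta=b(1+P_2),\quad \tau=\theta+P_2,\quad
\kappa=1+\frac1b+\Big(\sqrt{P_2+1-\tfrac1b}-\sqrt{P_2}\Big)^2 .
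\end{align*}
Every nonnegative $(R_1,R_2)$ with
\begin{align}
R_2\le\frac12\log^+\frac\tau\kappa,\qquad
R_1+R_2\le\frac12\log^+\frac\tau\kappa+\cC\lp\frac{1+P_1-\theta}{\tau+Q_2}\rp\label{i1}
\end{align}
is achievable. With $q=2^{-2\C_{21}}Q_2$, so is the pair
\begin{align}
R_1=\cC\lp\frac{P_1}{1+\big((\sqrt q-\sqrt{P_2})^+\big)^2}\rp,\qquad R_2=0.\label{i2}
\end{align}
Neither scheme uses the link from Tx1 to Tx2.
\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec_ach2}.
\end{IEEEproof}

\begin{theorem}[One-Bit Gap to Optimality]\label{thm_two}
\begin{enumerate}
\item[(a)] For all channel parameters, the outer bound of Lemma~\ref{lem_out2} is within $(1,1)$ bits of the capacity region, and it exceeds the sum capacity by at most $1$ bit. If $\C_{21}\le\cC(P_1)-\cC(P_2)$, it is within $(1,0.5)$ bits. The rates of Lemma~\ref{lem_in2} suffice for these claims.
\item[(b)] Suppose that an outer bound does not depend on $\C_{12}$, and that for all channel parameters it is valid and within $(g_1,g_2)$ bits of the capacity region. Then $g_1\ge1$ and $g_2\ge1$.
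\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_gap2}.
\end{IEEEproof}

\subsection{Achievability}\label{sec_ach2}
We use two tools. The first is contained in Theorem~2 of Nam, Chung and Lee \cite{NCL}.

\begin{fact}\label{fact_chain}
For any $A_0\ge\dots\ge A_J>0$ there are chains $\Lambda_0\subseteq\dots\subseteq\Lambda_J$ of $n$-dimensional lattices such that, for every $\ell$ and as $n\to\infty$,
\begin{align*}
\sigma^2(\Lambda_\ell)\to A_\ell,\qquad \frac1n\log\mathrm{Vol}(\cV_\ell)\to\frac12\log(2\pi eA_\ell).
\end{align*}
In particular, $\Lambda_{\ell-1}$ has index $(A_{\ell-1}/A_\ell)^{n/2}2^{o(n)}$ in $\Lambda_\ell$.
\end{fact}

The second is the standard rate of a modulo-lattice channel \cite{ESZ,PZEK}.

\begin{claim}\label{claim_mod}
Consider the memoryless MAC with inputs $\mb v_i\in\cV$ and output $[\sum_i\mb v_i+\mb z']\bmod\Lambda$. Suppose that $\mb z'$ has a density, is independent of the inputs, and has power at most $N'$ per dimension. Then all nonnegative rates per dimension with sum below $\frac1n\log\mathrm{Vol}(\cV)-\frac12\log(2\pi eN')$ are achievable.
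\end{claim}
\begin{IEEEproof}
See Appendix~\ref{app_claim}.
\end{IEEEproof}

All lattices below come from Fact~\ref{fact_chain}, and we omit terms that vanish as $n\to\infty$. Dithers are independent, uniform on the Voronoi region of their lattice, drawn afresh in each block, and known to all nodes. The transmitted blocks will be i.i.d. Hence, after an arbitrarily small power back-off, a codeword exceeds its power constraint with vanishing probability. The transmitter stays silent in that event, and a good realization of the dithers can then be fixed.

Fix $p_1\in(0,P_1]$, $p_2=P_2$ and $\Delta>0$. User 1 splits its message between layers $\fR$ and $\fL$. User 2 uses only layer $\fL$.

{\flushleft\it Encoding}\par
{\flushleft 1) Layer $\fR$}:
Let $\Lambda_\fR$ have second moment $P_1-p_1$; the layer is omitted if $p_1=P_1$. For a code symbol $\mb v_\fR\in\cV_\fR$, Tx1 forms
\begin{align*}
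\mb x_\fR=[\mb v_\fR-\alpha\mb s_1-\mb d_\fR]\bmod\Lambda_\fR ,
\end{align*}
with $\alpha$ chosen below. Because of the dither, $\mb x_\fR$ is uniform on $\cV_\fR$ and independent of the code symbols, the interferences and the noise.

{\flushleft 2) Layer $\fL$}:
Let $\Lambda_1\subseteq\Lambda_2$ have second moments $\Theta_1=\Delta$ and $\Theta_2=\Delta/b$, with dithers $\mb d_1$ and $\mb d_2$. Both code symbols $\mb v_1,\mb v_2$ lie in the large cell $\cV_1$. Tx2 computes
\begin{align*}
\mb u_2=\mb v_2-\mb s_2-\mb d_2,\qquad
\mb e_2=\mb u_2\bmod\Lambda_2,\qquad
\mb t=[\mb u_2-\mb e_2]\bmod\Lambda_1 ,
\end{align*}
and sends $\mb t\in\Lambda_2\cap\cV_1$ to Tx1. This takes rate $\frac12\log b\le\C_{21}$. (If $b>1$, lower $b$ slightly to absorb the $o(1)$ term and pass to the limit. If $b=1$, take $\Lambda_2=\Lambda_1$.) Tx1 then computes
\begin{align*}
\mb e_1=[\mb v_1-\mb s_1-\mb x_\fR-\mb d_1+\mb t]\bmod\Lambda_1 .
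\end{align*}
With $\gamma_i=\sqrt{p_i/\Theta_i}$, the channel inputs are $\mb x_1=\mb x_\fR+\gamma_1\mb e_1$ and $\mb x_2=\gamma_2\mb e_2$. Scaling the two users differently is an idea of \cite{PZEK}.

Condition on the code symbols, the interferences, $\mb z$ and $\mb d_\fR$. Then $\mb e_2$ is uniform on $\cV_2$. Given $\mb d_2$ as well, $\mb e_1$ is uniform on $\cV_1$. So $\mb e_1$ and $\mb e_2$ have mean zero and are independent of each other and of the conditioning variables. The input powers are therefore $P_1$ and $P_2$.

{\flushleft\it Decoding}\par
{\flushleft 1) Layer $\fL$}:
Modulo $\Lambda_1$ we have $\mb e_1+\mb e_2\equiv\sum_i(\mb v_i-\mb s_i-\mb d_i)-\mb x_\fR$. Hence
\begin{align}
\Big[\mb y+\sum_i\mb d_i\Big]\bmod\Lambda_1=\Big[\sum_i\mb v_i+\mb z-\sum_i(1-\gamma_i)\mb e_i\Big]\bmod\Lambda_1 .\label{eq_mod}
\end{align}
By Claim~\ref{claim_mod}, the users can divide the rate
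\begin{align}
R_\fL=\frac12\log^+\frac{\Delta}{1+\sum_i(\sqrt{\Theta_i}-\sqrt{p_i})^2}\label{RL}
\end{align}
between them in any way.

{\flushleft 2) Layer $\fR$}:
Write $\mb y=\mb x_\fR+\mb s_1+\mb z_\fR$, where $\mb z_\fR=\sum_i\gamma_i\mb e_i+\sum_{i\ge2}\mb s_i+\mb z$. This noise is independent of $(\mb v_\fR,\mb x_\fR)$ and has power $N_\fR=1+\sum_ip_i+\sum_{i\ge2}Q_i$. The receiver forms
\begin{align*}
[\alpha\mb y+\mb d_\fR]\bmod\Lambda_\fR=[\mb v_\fR+\alpha\mb z_\fR-(1-\alpha)\mb x_\fR]\bmod\Lambda_\fR .
\end{align*}
With $\alpha=(P_1-p_1)/(P_1-p_1+N_\fR)$, Claim~\ref{claim_mod} gives user 1 the additional rate
\begin{align}
R_\fR=\cC\lp\frac{P_1-p_1}{1+\sum_ip_i+\sum_{i\ge2}Q_i}\rp.\label{RR}
\end{align}

Now take $p_1=\theta-1\in(0,P_1]$, so that $1+p_1+p_2=\tau$. In terms of $u=\Delta^{-1/2}$, the reciprocal of the fraction in \eqref{RL} is
\begin{align*}
u^2+(1-u\sqrt{p_1})^2+(b^{-1/2}-u\sqrt{P_2})^2 .
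\end{align*}
At $u=(\sqrt{p_1}+\sqrt{P_2/b})/\tau$ it equals
\begin{align*}
1+\frac1b-\frac{(\sqrt{p_1}+\sqrt{P_2/b})^2}{\tau}=\frac{1+1/b+(\sqrt{p_1/b}-\sqrt{P_2})^2}{\tau}=\frac\kappa\tau .
\end{align*}
This proves \eqref{i1}.

For \eqref{i2}, Tx2 acts only as a helper, in the spirit of \cite{LM}. By the Gaussian rate-distortion theorem it can give Tx1 a description $\widehat{\mb s}_2$ of $\mb s_2$ with distortion $q$. It transmits $-\gamma(\mb s_2-\widehat{\mb s}_2)$, where $\gamma=\min\{1,\sqrt{P_2/q}\}$. Tx1 spends all its power in layer $\fR$ and precodes against $\mb s_1+\widehat{\mb s}_2$. The noise is now $\mb z_\fR=(1-\gamma)(\mb s_2-\widehat{\mb s}_2)+\mb z$. It is again independent of $(\mb v_\fR,\mb x_\fR)$, and its power is the denominator in \eqref{i2}. This completes the proof of Lemma~\ref{lem_in2}.

\begin{remark}
By Theorem~\ref{thm_two}, raising $\C_{12}$ from $0$ to $\infty$ gains at most one bit per user, for every $\C_{21}$, and no smaller constant is valid for all parameters. The corresponding figure in \cite{Wang} is $2$ bits, for $\C_{21}=0$.
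\end{remark}

\begin{remark}\label{rem_counter}
The bound \cite[Eq.~(9)]{Wang} reads
\begin{align*}
R_1+R_2\le\cC(P_2)+\C_{21}+\cC\lp\frac{1+(\sqrt{P_1}+\sqrt{P_2})^2}{Q_2}\rp .
\end{align*}
Its proof estimates the output power as if the inputs were uncorrelated with $s_2$. The bound can fail if Tx2 may speak after hearing Tx1. Take $P_1=Q_2=P\to\infty$, $P_2=0.1$, $Q_1=1$, $\C_{12}=1$ and $\C_{21}=\frac12\log\frac98$. The bound then tends to $\frac12\log2.475$.

Let Tx1 tell Tx2 its message. Tx2 performs Gel'fand--Pinsker encoding \cite{GP}, with auxiliary variable $x_1\sim\mathcal N(0,P)$ jointly Gaussian with $s_2$ and correlation coefficient approaching $1/3$. It returns the position of the chosen codeword within its bin, at rate $I(x_1;s_2)\to\C_{21}$, and sends nothing over the channel. This achieves
\begin{align*}
R_1=I(x_1;y)-I(x_1;s_2)=\frac12\log\frac{2+8P/3}{2+8P/9}-\frac12\log\frac98\ \longrightarrow\ \frac12\log\frac83 ,
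\end{align*}
which is larger. So \eqref{o2} needs a positive additive constant. A related gain from a helper that knows the message appears in \cite{LWY}.
\end{remark}

\section{$K$ Users}
With more users, a coset may have to travel over several hops and along several routes. The two layers stay the same, and only the conference in layer $\fL$ changes.

\subsection{Main Result}
For a nonempty $\Omega\subseteq\{1,\dots,K\}$ let $\C(\Omega)=\sum_{i\in\Omega,\,j\notin\Omega}\C_{ij}$, which is zero for the full set. For a vector $a$ with positive entries define
\begin{align}
\Phi(a)=\min_{\Omega\neq\emptyset}\ 2^{2\C(\Omega)}\max_{i\in\Omega}a_i .\label{Phi}
\end{align}
Let $\mathcal S(r)$ be the simplex of nonnegative rate tuples with $\sum_iR_i\le r^+$.

\begin{lemma}[Outer Bounds for $K$ Users]\label{lem_outK}
Every achievable tuple satisfies
\begin{align}
\sum_{i=1}^KR_i&\le\cC\Big(\big(\textstyle\sum_{i}\sqrt{P_i}\big)^2\Big),\label{oK1}
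\end{align}
and, for every proper subset $\Omega$ and every $k\in\Omega$,
\begin{align}
\sum_{i=1}^KR_i&\le\C(\Omega)+\cC\Big(\big(\textstyle\sum_{i\in\Omega}\sqrt{P_i}\big)^2\Big)+\log\Big(1+\sum_{i\notin\Omega}\sqrt{P_i/Q_k}\Big).\label{oK2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_outK}.
\end{IEEEproof}

\begin{lemma}[Achievable Rates for $K$ Users]\label{lem_inK}
Let $a$ have positive entries and let $0<\Delta\le\Phi(a)$. Put $\Theta_i=\min\{a_i,\Delta\}$ and $p_i=\min\{\Theta_i,P_i\}$. Define $R_\fL$ and $R_\fR$ by \eqref{RL} and \eqref{RR}, with the sums running up to $K$. Then every nonnegative tuple with
\begin{align*}
\sum_{i\ge2}R_i\le R_\fL,\qquad\sum_{i\ge1}R_i\le R_\fL+R_\fR
\end{align*}
is achievable.
\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec_achK}.
\end{IEEEproof}

\begin{theorem}[Logarithmic Gap to Optimality]\label{thm_K}
Let the powers and link capacities be arbitrary. Put $\Phi_0=\Phi(P_1+K^{-2},\dots,P_K+K^{-2})$, $Q=\min_{i\ge2}Q_i$ and $\mu=\max_{i\ge2}Q_i/Q$.
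\begin{enumerate}
\item[(a)] The capacity region contains $\mathcal S(\underline R)$ and is contained in $\mathcal S(\overline R)$, where
\begin{align*}
\underline R=\half\log\Phi_0-\cC(1/K),\qquad
\overline R=\half\log\Phi_0+\log K+\log\big(1+(K-1)\sqrt{P_1/Q}\big).
\end{align*}
If $Q\ge P_1$, then $\overline R-\underline R\le2\log K+0.3$. As $Q\to\infty$, the difference tends to $\frac12\log(K(K+1))$.
\item[(b)] For every $Q$, Lemmas~\ref{lem_outK} and~\ref{lem_inK} determine the sum capacity to within $\frac52\log K+\frac12\log\mu+1$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Bounds under Strong Interference]\label{thm_exact}
Let $\phi_i=\cC(P_i)+\C(\{i\})$.
\begin{enumerate}
\item[(a)] Fix $k$, and put $a_k=(1+P_k)^2/P_k$ and $a_i=P_i$ for $i\ne k$. Suppose that $\Omega=\{k\}$ attains the minimum in \eqref{Phi}. Then $\mathcal S(\phi_k)$ is achievable, and the capacity region converges to it as $Q_k\to\infty$, whatever the other interference variances. For $K=k=2$ the hypothesis holds if $P_1\ge2^{2\C_{21}}(1+P_2)^2/P_2$.
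\item[(b)] Suppose that the links of positive capacity form no directed cycle. Then $\mathcal S(\min_i\phi_i-\cC(1/P_K))$ is achievable. As all $Q_i\to\infty$, the sum capacity is at most $\min_i\phi_i+o(1)$. The remaining gap $\cC(1/P_K)$ vanishes as $P_K\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app_gapK}.
\end{IEEEproof}

For two users without links, Theorem~\ref{thm_exact}(a) recovers \cite[Theorem~3]{PZEK}.

\subsection{Achievability}\label{sec_achK}
Tree packings are a known way to compute functions at a single sink \cite{AFKZ}. Here the set of admissible sinks changes from digit to digit, so we need the version with prescribed root sets. An \emph{in-forest with root set $A$} in a directed multigraph is a set of arcs without cycles in which every vertex outside $A$ has exactly one outgoing arc and the vertices of $A$ have none. The following is Edmonds' theorem \cite{Edmonds}, \cite[Theorem~53.1]{Schrijver}, with all arcs reversed.

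\begin{fact}\label{fact_edmonds}
Let $A_1,\dots,A_J$ be nonempty vertex sets of a finite directed multigraph. Arc-disjoint in-forests $F_1,\dots,F_J$ with root sets $A_1,\dots,A_J$ exist if and only if every nonempty vertex set $\Omega$ has at least $|\{\ell:A_\ell\cap\Omega=\emptyset\}|$ outgoing arcs.
\end{fact}

Fix $\delta>0$. Replace the link from $i$ to $j$ by $m_{ij}=(\lceil\C_{ij}/\delta\rceil-1)^+$ parallel arcs. Then $m_{ij}\ge\C_{ij}/\delta-1$, and $m_{ij}\delta<\C_{ij}$ whenever $m_{ij}>0$. Give user $i$ the \emph{depth}
\begin{align*}
\ell_i=\Big(\Big\lfloor\frac1{2\delta}\log\frac\Delta{\Theta_i}\Big\rfloor-K^2\Big)^+ .
\end{align*}
Since $\Delta\le\Phi(a)$, every nonempty $\Omega$ contains a user with $\frac12\log(\Delta/\Theta_i)\le\C(\Omega)$. Therefore
\begin{align}
\min_{i\in\Omega}\ell_i\le\big(\C(\Omega)/\delta-K^2\big)^+\le\sum_{i\in\Omega,\,j\notin\Omega}m_{ij}.\label{cutcond}
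\end{align}
Let $J=\max_i\ell_i$ and $A_\ell=\{i:\ell_i<\ell\}$ for $1\le\ell\le J$. By \eqref{cutcond} for the full set, some user has depth $0$, so the $A_\ell$ are nonempty. Exactly $\min_{i\in\Omega}\ell_i$ of them are disjoint from $\Omega$. Hence Fact~\ref{fact_edmonds} provides arc-disjoint in-forests $F_1,\dots,F_J$ with these root sets.

Take a chain $\Lambda_0\subseteq\dots\subseteq\Lambda_J$ with second moments $\Delta2^{-2\ell\delta}$.

{\flushleft\it Encoding}\par
{\flushleft 1) Layer $\fR$}: Tx1 forms $\mb x_\fR$ as in Section~\ref{sec_ach2}.

{\flushleft 2) Layer $\fL$}:
User $i$ has a code symbol $\mb v_i\in\cV_0$ and a dither $\mb d_i$ uniform on $\cV_{\ell_i}$. It keeps a register $\mb u_i$, initially $\mb v_i-\mb s_i-\mb d_i$. User 1 also subtracts $\mb x_\fR$ from its register. The conference runs through the stages $\ell=J,J-1,\dots,0$. Stage $\ell$ has two steps.
\begin{enumerate}
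\item[(i)] Every user of depth $\ell$ sets $\mb e_i=\mb u_i\bmod\Lambda_\ell$ and subtracts $\mb e_i$ from its register.
\item[(ii)] If $\ell\ge1$, the users of depth at least $\ell$ act in order from the leaves of $F_\ell$ to its roots. Once it has heard from all its children, user $i$ sends the digit $\mb u_i\bmod\Lambda_{\ell-1}$ to its parent. The sender subtracts the digit from its register, and the parent adds it to its own.
\end{enumerate}
User $i$ then transmits $\gamma_i\mb e_i$ with $\gamma_i=\sqrt{p_i/\sigma^2(\Lambda_{\ell_i})}$, and user 1 adds $\mb x_\fR$. We need three properties of this procedure.

\emph{Link rates.} We claim that after step (i) of stage $\ell$, all users of depth at least $\ell$ hold points of $\Lambda_\ell$. This is clear for users of depth exactly $\ell$, and hence for $\ell=J$. Suppose it holds at stage $\ell\ge1$. Only those users send in step (ii), so every digit lies in $\Lambda_\ell\cap\cV_{\ell-1}$, and every sender is left with a point of $\Lambda_{\ell-1}$. This gives the claim at stage $\ell-1$. Each digit thus costs rate $\delta+o(1)$. The forests are arc-disjoint, so the link from $i$ to $j$ carries at most $m_{ij}$ digits, which fit within $\C_{ij}$ for large $n$.

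\emph{Conservation.} Step (ii) preserves the sum of the registers, and at the end every register lies in $\Lambda_0$. Hence
\begin{align*}
\sum_i\mb e_i\equiv\sum_i(\mb v_i-\mb s_i-\mb d_i)-\mb x_\fR\pmod{\Lambda_0}.
\end{align*}

\emph{Independence.} Everything user $i$ receives before it forms $\mb e_i$ is a function of the initial registers of strictly deeper users. List the users in order of nonincreasing depth. Condition on the code symbols, the interferences, $\mb z$, $\mb d_\fR$ and the dithers of the users listed before $i$. The earlier $\mb e_j$ are then fixed, and $\mb e_i=[\mb c-\mb d_i]\bmod\Lambda_{\ell_i}$ for a fixed $\mb c$, which is uniform on $\cV_{\ell_i}$. So the $\mb e_i$ have mean zero, are mutually independent, and are independent of the code symbols, the interferences, $\mb z$ and $\mb d_\fR$. In particular the power constraints hold.

{\flushleft\it Decoding}\par
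By conservation, \eqref{eq_mod} holds with $\Lambda_0$ in place of $\Lambda_1$. By independence, the analysis of both decoders in Section~\ref{sec_ach2} applies. It gives \eqref{RR}, and it gives \eqref{RL} with $\Delta2^{-2\ell_i\delta}$ in place of $\Theta_i$. As $\delta\to0$ we have $\Delta2^{-2\ell_i\delta}\to\Theta_i$, which proves Lemma~\ref{lem_inK}.

\begin{remark}
A window of width $\log K$ around $\frac12\log\Phi_0$ is unavoidable. Let all powers equal $P$, so that $\Phi_0=P+K^{-2}$. As the link capacities grow, the sum capacity tends to $\cC(K^2P)=\frac12\log\Phi_0+\log K$. With no links and $Q\to\infty$, it is at most $\cC(P)$, which is $\frac12\log\Phi_0+o(1)$ for large $P$.
\end{remark}

\begin{remark}
For $K\ge3$ and $Q<P_1$ we do not obtain the whole region to within a gap depending only on $K$, and our gap in sum capacity grows with $\mu$. For $K=2$, Theorem~\ref{thm_two}(b) leaves room for a gap below one bit with bounds that depend on $\C_{12}$. We leave both questions open.
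\end{remark}

\appendices
\section{Converse Proofs}
For random vectors in $\mathbb R^N$ write $\langle A,B\rangle=\frac1N\E[A^{\mathsf T}B]$ and $\|A\|^2=\langle A,A\rangle$. If $S$ is white Gaussian and $\|A\|>0$, the Gaussian rate-distortion bound gives
\begin{align}
\frac1NI(S;A)\ge\frac12\log\frac{\|S\|^2}{\min_\lambda\|S-\lambda A\|^2}=-\frac12\log\lp1-\frac{\langle S,A\rangle^2}{\|S\|^2\|A\|^2}\rp.\label{rd}
\end{align}
Throughout, $\epsilon_N\to0$ is the term from Fano's inequality.

\subsection{Proof of Lemma~\ref{lem_out2}}\label{app_out2}
Let $T$ be the collection of all symbols sent from Tx2 to Tx1, so that $H(T)\le N\C_{21}$. The input $\mb x_1$ is a function of $(w_1,\mb s_1,T)$.

{\flushleft 1) Bounds \eqref{o1} and \eqref{o4}}:
Give both interferences to the receiver. Then \eqref{o1} follows from $\|\mb x_1+\mb x_2\|\le\sqrt{P_1}+\sqrt{P_2}$, and \eqref{o4} follows from
\begin{align*}
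N(R_2-\epsilon_N)\le I(w_2;\mb y,T|w_1,\mb s_1,\mb s_2)\le H(T)+h(\mb x_2+\mb z)-h(\mb z).
\end{align*}

{\flushleft 2) A common step}:
Put $V=(w_1,w_2,\mb s_1)$, $S=\mb s_2$ and $Y=\mb y-\mb s_1$. Then $V$, $S$ and $\mb z$ are independent, and $T$, $\mb x_1$, $\mb x_2$ are functions of $(V,S)$. Define $\rho\in[0,1)$ by
\begin{align*}
I(T;Y|V)=-\frac N2\log(1-\rho^2).
\end{align*}
Let $X$ be any square-integrable function of $(V,T)$. Put $U=Y-X-S$ and $D=\min_\lambda\|S-\lambda(S+U)\|^2$. Then
\begin{align}
D\le\|U\|^2,\qquad D\|S+U\|^2\le Q_2\|U\|^2.\label{Dbounds}
\end{align}
The first inequality is the choice $\lambda=1$. In the second, the left side is the Gram determinant of $(S,S+U)$, which equals that of $(S,U)$.

By Fano's inequality and the chain rule,
\begin{align*}
N(R_1+R_2-\epsilon_N)&\le I(w_1,w_2;Y|\mb s_1)\le I(V;Y)=I(V,S;Y)-I(S,T;Y|V)\\
&=h(Y)-h(\mb z)-I(T;Y|V)-I(S;Y|V,T).
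\end{align*}
Since $S+U=Y-X$ is a function of $(Y,V,T)$, \eqref{rd} gives
\begin{align*}
I(S;Y|V,T)=I(S;Y,V,T)-I(S;T|V)\ge I(S;S+U)-N\C_{21}\ge\frac N2\log\frac{Q_2}D-N\C_{21}.
\end{align*}
Also $h(Y)-h(\mb z)\le\frac N2\log\|Y\|^2$. Therefore
\begin{align}
R_1+R_2-\epsilon_N\le\C_{21}+\frac12\log\frac{(1-\rho^2)\,D\,\|Y\|^2}{Q_2}.\label{master}
\end{align}

{\flushleft 3) Bound \eqref{o3}}:
Take $X=\mb x_1$, so that $U=\mb x_2+\mb z$ and $\|U\|^2\le1+P_2$. By the triangle inequality and \eqref{Dbounds},
\begin{align}
\sqrt D\,\|Y\|\le\sqrt D\,\|X\|+\sqrt D\,\|S+U\|\le\|U\|\big(\|X\|+\sqrt{Q_2}\big).\label{tri}
\end{align}
Substituting into \eqref{master} gives \eqref{o3}.

{\flushleft 4) Bound \eqref{o2}}:
Let $\bar{\mb x}_2=\E[\mb x_2|V,T]$, $B=\sqrt{1+P_2}$ and $\eta=\|\bar{\mb x}_2\|/B\in[0,1)$. Take $X=\mb x_1+\bar{\mb x}_2$. Then $U=\mb x_2-\bar{\mb x}_2+\mb z$, and
\begin{align}
\langle X,U\rangle=0,\qquad\|X\|\le\sqrt{P_1}+\eta B,\qquad\|U\|^2\le(1-\eta^2)B^2.\label{XU}
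\end{align}
The main step is to show that $\rho$ controls the correlation between $X$ and $S$:
\begin{align}
\langle X,S\rangle\le\rho\sqrt{Q_2}\,\|X\|+\tfrac14\|U\|^2.\label{corr}
\end{align}

Draw $T'$ from the conditional law of $T$ given $(V,Y)$, conditionally independently of all other variables. Let $X'$ be the same function of $(V,T')$ as $X$ is of $(V,T)$. Then $\|X'\|=\|X\|$, and by data processing
\begin{align*}
I(S;X')\le I(S;V,T')=I(S;T'|V)\le I(Y;T'|V)=I(Y;T|V).
\end{align*}
So \eqref{rd} gives $\langle X',S\rangle\le\rho\sqrt{Q_2}\|X\|$.

Next write $\widetilde A=A-\E[A|V,Y]$. By conditional independence, $\langle X',S\rangle=\langle\E[X|V,Y],S\rangle$. Since $Y=X+S+U$, we have $\widetilde X+\widetilde S=-\widetilde U$. Thus
\begin{align*}
\langle X,S\rangle-\langle X',S\rangle=\langle\widetilde X,\widetilde S\rangle\le\tfrac14\|\widetilde X+\widetilde S\|^2\le\tfrac14\|U\|^2 ,
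\end{align*}
which proves \eqref{corr}.

Now $\|Y\|^2=\|S+U\|^2+\|X\|^2+2\langle X,S\rangle$. Using \eqref{corr}, \eqref{Dbounds} and \eqref{XU} in turn,
\begin{align*}
D\|Y\|^2\le\|U\|^2\Big(Q_2+\|X\|^2+2\rho\sqrt{Q_2}\|X\|+\|U\|^2\Big)\le(1-\eta^2)B^2\,g^{\mathsf T}\Gamma g,
\end{align*}
where
\begin{align*}
g=\begin{pmatrix}\sqrt{P_1}\\B\\\sqrt{Q_2}\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&\eta&\rho\\\eta&1&\eta\rho\\\rho&\eta\rho&1\end{pmatrix}.
\end{align*}
We have $\det\Gamma=(1-\eta^2)(1-\rho^2)$. The leading minors are positive, so $\Gamma$ is positive definite. Its eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ sum to $3$, and the AM--GM inequality gives
\begin{align*}
\lambda_1\det\Gamma=4\,(\lambda_1/2)^2\lambda_2\lambda_3\le4\,(3/4)^4=\tfrac{81}{64}.
\end{align*}
Hence $(1-\rho^2)D\|Y\|^2\le\frac{81}{64}(1+P_2)(1+P_1+P_2+Q_2)$, and \eqref{master} yields \eqref{o2}.

\subsection{Proof of Lemma~\ref{lem_outK}}\label{app_outK}
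Giving all interferences to the receiver proves \eqref{oK1}. For \eqref{oK2}, let $S=\mb s_k$, let $V$ consist of all messages and all other interferences, and let $Y=\mb y-\sum_{i\ne k}\mb s_i$. Let $T$ collect the symbols sent from $\Omega$ to its complement, so that $H(T)\le N\C(\Omega)$. By induction on the rounds, everything known outside $\Omega$ is a function of $(V,T)$. We may therefore take $X=\sum_{i\notin\Omega}\mb x_i$ and $U=\sum_{i\in\Omega}\mb x_i+\mb z$.

The derivations of \eqref{master} and \eqref{tri} now apply, with $\sum_iR_i$, $\C(\Omega)$ and $Q_k$ in place of $R_1+R_2$, $\C_{21}$ and $Q_2$. The bounds $\|X\|\le\sum_{i\notin\Omega}\sqrt{P_i}$ and $\|U\|^2\le1+(\sum_{i\in\Omega}\sqrt{P_i})^2$ give \eqref{oK2}.

\section{Gap Analysis}
\subsection{Proof of Theorem~\ref{thm_two}}\label{app_gap2}
{\flushleft\it Part (a).}
The outer bound has no separate constraint on $R_1$, so the claim on the sum capacity follows from the claim on the region by taking $R_2=0$. Put
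\begin{align*}
\Sigma=1+P_1+P_2,\quad M=1+(\sqrt{P_1}+\sqrt{P_2})^2,\quad\omega=\frac{P_2}{1+P_2},\quad L=\frac\tau\kappa,\quad F(x)=L\,\frac{\Sigma+x}{\tau+x}.
\end{align*}
Since $\tau\le\Sigma$, the function $F$ is nonincreasing and at least $L$. By \eqref{i1}, all nonnegative pairs with $R_2\le\frac12\log^+L$ and $R_1+R_2\le\frac12\log^+F(Q_2)$ are achievable. The bound \eqref{o1} equals $\frac12\log M$, and by the AM--GM inequality
\begin{align}
M\le1+2P_1+2P_2,\qquad M\le1+\tfrac43P_1+4P_2.\label{Mb}
\end{align}
With $\beta=1-1/b\in[0,1)$ we have $(\sqrt{P_2+\beta}-\sqrt{P_2})^2\le\beta^2/(P_2+\beta)\le\beta(1-\omega)$. Hence
\begin{align}
\kappa\le2-\omega+\omega/b\le2,\qquad L\ge\tau/2.\label{kb}
\end{align}
Let $(R_1,R_2)$ be a nonnegative pair that satisfies the outer bound.

{\flushleft\it Case $\C_{21}>\cC(P_1)-\cC(P_2)$}:\par
Here $\tau=\Sigma$, so $L\ge\Sigma/2\ge M/4$. Therefore
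\begin{align*}
(R_1-1)^++(R_2-1)^+\le(R_1+R_2-1)^+\le\half\log^+L ,
\end{align*}
and the gap is at most $(1,1)$.

{\flushleft\it Case $\C_{21}\le\cC(P_1)-\cC(P_2)$}:\par
Here $b=2^{2\C_{21}}$ and $\frac12\log\theta=\cC(P_2)+\C_{21}$. Put $R_1'=(R_1-1)^+$ and $R_2'=(R_2-\frac12)^+$. By \eqref{o4} and \eqref{kb},
\begin{align*}
R_2'\le\half\log^+(\theta/2)\le\half\log^+L .
\end{align*}
This settles the case $R_1\le1$, so assume $R_1>1$.

Let $Q_0=b(2+P_2)$. Then $\theta/Q_0=1/(2-\omega)$ and $\theta/\tau=1/(1+\omega/b)$. For $x\ge Q_0$, \eqref{kb} gives
\begin{align}
\frac{\theta(1+\Sigma/x)}{F(x)}=\kappa\Big(\frac\theta x+\frac\theta\tau\Big)
&\le\Big(2-\omega+\frac\omega b\Big)\Big(\frac1{2-\omega}+\frac1{1+\omega/b}\Big)\notag\\
&=2+\frac{\omega/b}{2-\omega}+\frac{1-\omega}{1+\omega/b}\le2+\omega+(1-\omega)=3.\label{three}
\end{align}

{\flushleft 1) $Q_2\ge Q_0$}:
By \eqref{o2} and \eqref{three}, $2^{2(R_1+R_2)}\le\frac{243}{64}F(Q_2)<4F(Q_2)$. Thus $R_1'+R_2'\le R_1+R_2-1\le\frac12\log F(Q_2)$.

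{\flushleft 2) $Q_2<Q_0$ and $R_2\ge\frac12$}:
Use \eqref{three} at $x=Q_0$, then $Q_0\ge2+P_2$, and then \eqref{Mb}:
\begin{align*}
F(Q_2)\ge F(Q_0)\ge\frac{1+P_2}{3(2+P_2)}\,(P_1+3+2P_2)\ge\frac{P_1}6+\frac{1+P_2}2\ge\frac M8 .
\end{align*}
By \eqref{o1}, $R_1'+R_2'=R_1+R_2-\frac32\le\frac12\log F(Q_2)$.

{\flushleft 3) $Q_2<Q_0$ and $R_2<\frac12$}:
Now $R_2'=0$, so it suffices to achieve the rate $\frac12\log^+(M/4)$ for user 1. If $P_1\le P_2+\frac12$, then $M\le2+4P_2\le2\tau\le4L$, and \eqref{i1} is enough.

Otherwise we use \eqref{i2}. Since $q<2+P_2$,
\begin{align*}
\big((\sqrt q-\sqrt{P_2})^+\big)^2\le\frac4{(\sqrt{P_2+2}+\sqrt{P_2})^2}\le\frac2{2P_2+1}.
\end{align*}
So user 1 achieves $\frac12\log G$ with $G=1+P_1\frac{2P_2+1}{2P_2+3}$. If $P_2\le\frac12$, then $4G\ge4+\frac43P_1\ge M$ by \eqref{Mb}. If $P_2>\frac12$, then \eqref{Mb} and $2P_1>2P_2+1$ give
\begin{align*}
4G-M\ge3-2P_2+2P_1\frac{2P_2-1}{2P_2+3}\ge3-2P_2+\frac{4P_2^2-1}{2P_2+3}=\frac8{2P_2+3}>0 .
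\end{align*}

In all three cases $(R_1',R_2')$ is achievable, which proves part (a).

{\flushleft\it Part (b).}
Take $P_1=P_2=P$, $Q_1=P^2$, $Q_2=1/P$ and $\C_{21}=\cC(4P)$, with $P$ large. If $\C_{12}=0$, then \eqref{o3} with the users exchanged gives
\begin{align}
R_1+R_2\le\cC(P)+\log(1+P^{-1/2})=\half\log P+o(1).\label{nolink}
\end{align}

Now let $\C_{12}$ be large. Tx2 passes its message to Tx1. Tx1 forms a layer-$\fR$ signal $\mb x$ of power just below $4P$, which carries either one of the two messages and is precoded against $\mb s_1$. It gives Tx2 a fine quantization $\widehat{\mb x}$ of the bounded vector $\mb x/2$. The inputs $\mb x_2=\widehat{\mb x}$ and $\mb x_1=\mb x-\widehat{\mb x}$ meet the power constraints and add up to $\mb x$. Thus $(r,0)$ and $(0,r)$ are achievable for some $\C_{12}$ whenever
\begin{align*}
r<\cC\lp\frac{4P}{1+1/P}\rp=\half\log P+1+o(1).
\end{align*}
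An outer bound that does not depend on $\C_{12}$ contains these two points at $\C_{12}=0$ as well. Comparing with \eqref{nolink} and letting $P\to\infty$ gives $g_1\ge1$ and $g_2\ge1$.

\subsection{Proofs of Theorems~\ref{thm_K} and~\ref{thm_exact}}\label{app_gapK}
{\flushleft\it Theorem~\ref{thm_K}(a).}
Apply Lemma~\ref{lem_inK} with $a_i=P_i+K^{-2}$. Then $(\sqrt{\Theta_i}-\sqrt{p_i})^2\le\Theta_i-p_i\le K^{-2}$, so for every $\Delta\le\Phi_0$,
\begin{align}
2^{2R_\fL}\ge\frac{\Delta}{1+1/K}.\label{RLK}
\end{align}
The choice $\Delta=\Phi_0$ gives $\mathcal S(\underline R)$.

For the converse, consider the minimum that defines $\Phi_0$. Every set containing user 1 has value at least $P_1+K^{-2}$, which is the value of the full set. So the minimum is attained by the full set or by a set $\Omega$ without user 1. In the first case, \eqref{oK1} is at most $\cC(K^2P_1)=\frac12\log(K^2\Phi_0)$. In the second case, the first two terms of \eqref{oK2} add up to at most
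\begin{align*}
\C(\Omega)+\cC\big(K^2\max_{i\in\Omega}P_i\big)=\half\log(K^2\Phi_0),
\end{align*}
and the third term is at most $\log(1+(K-1)\sqrt{P_1/Q})$. This gives $\overline R$. If $Q\ge P_1$, the last expression is at most $\log K$. Finally, $\cC(1/K)\le\cC(1/2)<0.3$.

{\flushleft\it Theorem~\ref{thm_K}(b).}
Part (a) covers $Q\ge P_1$.

If $Q<1$, let $\Delta\to0$ in Lemma~\ref{lem_inK}. This achieves the sum rate $\cC(P_1/(K\mu))$, which is within $\frac12\log(K^3\mu)$ of the outer bound $\cC(K^2P_1)$.

If $1\le Q<P_1$, keep $a$ as in part (a) and take $\Delta=\min\{\Phi_0,Q\}$. The denominator in \eqref{RR} lies between $p_1$ and $2K\mu Q$, so $2^{2R_\fR}\ge P_1/(2K\mu Q)$. With \eqref{RLK},
\begin{align*}
2^{2(R_\fL+R_\fR)}\ge\frac{\Delta P_1}{2(K+1)\mu Q}.
\end{align*}
On the other hand, every achievable tuple has $2^{2\sum_iR_i}\le K^4\Delta P_1/Q$. This follows from $\overline R$ if $\Delta=\Phi_0$, and from \eqref{oK1} and $1+K^2P_1\le K^4P_1$ if $\Delta=Q$. The ratio of the two bounds is $2(K+1)K^4\mu\le3K^5\mu$, which gives the stated gap.

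{\flushleft\it Theorem~\ref{thm_exact}(a).}
Apply Lemma~\ref{lem_inK} with $\Delta=\Phi(a)=2^{2\C(\{k\})}a_k$. Then $\Theta_k=a_k$ and $p_k=P_k$, while $p_i=\Theta_i$ for $i\ne k$. Since $\sqrt{a_k}-\sqrt{P_k}=P_k^{-1/2}$,
\begin{align*}
R_\fL=\C(\{k\})+\frac12\log\frac{(1+P_k)^2/P_k}{1+1/P_k}=\phi_k .
\end{align*}
The bound \eqref{oK2} with $\Omega=\{k\}$ tends to $\phi_k$ as $Q_k\to\infty$. For $K=k=2$, the set $\{2\}$ has value $2^{2\C_{21}}a_2$ in \eqref{Phi}, and the other two sets have value at least $P_1$. This gives the stated sufficient condition.

{\flushleft\it Theorem~\ref{thm_exact}(b).}
In an acyclic network, every nonempty $\Omega$ contains a user $i$ with no link to the rest of $\Omega$. For this user $\C(\Omega)\ge\C(\{i\})$. Hence, with $a_i=P_i$,
\begin{align*}
\half\log\Phi(a)\ge\min_i\big(\half\log P_i+\C(\{i\})\big)\ge\min_i\phi_i-\cC(1/P_K).
\end{align*}
Take $\Delta=\Phi(a)$ in Lemma~\ref{lem_inK}. Then $p_i=\Theta_i$ for all $i$, so $R_\fL=\frac12\log^+\Phi(a)$. The converse is \eqref{oK2} applied to singletons.

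\section{Proof of Claim~\ref{claim_mod}}\label{app_claim}
Take the inputs independent and uniform on $\cV$. The output is then uniform on $\cV$, even given any proper subset of the inputs. So every constraint in the MAC coding theorem equals $\log\mathrm{Vol}(\cV)-h(\mb z'\bmod\Lambda)$. The density of $\mb z'\bmod\Lambda$ at the reduced point is at least the density of $\mb z'$ at the original point. Therefore $h(\mb z'\bmod\Lambda)\le h(\mb z')\le\frac n2\log(2\pi eN')$, and the claim follows.

\end{document}
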